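\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tv}{\operatorname{tv}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\ee}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|#1|_{\circ}}

\begin{document}
\title{Statistical Privacy of Many Exact Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An adversary who knows only the distribution of a database usually learns
little about an individual from the exact answer to one property query. But each
answer uses up some of his uncertainty, and two queries can already expose an
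entry. General composition theorems for this setting therefore refresh the data
or distort the answers.

This paper shows that neither is needed for queries that involve a bounded number
of attributes each. Suppose that the $n$ entries are independent and identically
distributed and that their attributes, which may be strongly dependent, carry a
little independent randomness. Then
$\ee^2 n/(\ln(1/\delta)\,\mathrm{polylog}\, n)$ adaptively chosen queries can be
answered \emph{exactly} with $(\ee,\delta)$-statistical privacy. The guarantee
covers every value of the critical entry and does not depend on the number of
attributes. For every such distribution the bound is optimal up to logarithmic
factors. If the queries are fixed in advance, each entry may have its own
distribution.
\end{abstract}

\section{Introduction}

Hospitals, registries and statistical offices publish their data mainly as tables
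that count the persons with a given combination of a few attributes. Differential
privacy \cite{DMNS06} requires such counts to be distorted, because it admits an
adversary who knows all entries but one. Against an adversary who knows only their
distribution, the other entries already act as \emph{internal noise}. This idea
goes back to \cite{D09,BBG11} and has been developed in \cite{BGKS13,GK17,DMKB19}.
Breutigam and Reischuk \cite{BR25a} call the setting \emph{statistical privacy}
and determine the privacy curve of a single property query. They leave the case
of several queries open.

How many exact answers can the entropy of one fixed database pay for? There is no
general rule. Let the entries be uniform bit strings of length $d\gg\log n$. Ask
for the number of entries whose first bit is $0$, and then for the number of
entries whose first bit is $0$ or that equal $1\ldots1$. Each answer alone is
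harmless, but their difference tells whether $1\ldots1$ is in the database.

Bhaskar et al.~\cite{BBG11} obtain composition rules by letting the data change
between queries. For a fixed database, Breutigam and Reischuk
\cite{BR25b,BR26} use subsampling and answer each of $k$ queries on its own part
of a random partition. This works for arbitrary queries, but every answer is then
computed from only $n/k$ entries. One can also regard the $k$ answers as one sum
of random vectors and apply a limit theorem, in the spirit of \cite{D09}. For exact
integer answers the approximation has to hold in total variation or pointwise.
General theorems of this kind \cite{BLX18,KLP17} need $n$ to be a high power of
$k$, and they do not cover adaptive queries.

We answer the question, up to logarithmic factors, for queries that depend on at
most $t$ attributes each. The distribution has to be \emph{diffuse}. For example,
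any distribution at all becomes diffuse if each bit is flipped independently with
probability $1\%$. Our main result (Theorem~\ref{thm:main}) is that for fixed $t$
and identically distributed entries, $k$ adaptively chosen queries can be answered
without any distortion as soon as
\[
  n\;\ge\; C\cdot\frac{k\,\ln(4/\delta)}{\ee^2}\cdot(\log n)^{4t}.
\]
The constant $C$ depends only on $t$ and on the degree of diffuseness. The curator
needs no further knowledge of the distribution and does nothing but count.
Conversely, for \emph{every} diffuse distribution and \emph{every} set of $k$
different tables, $n=\Omega(k/(\ee+\delta)^2)$ is necessary
(Theorem~\ref{thm:lower}). In particular, for constant $\ee$ all $t$-way tables of $d$
attributes can be published exactly with about $d^t$ entries. An argument via the
complete histogram would need $2^d$.

A linear bound is suggested by information theory. The answers consist of
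$O(k\log n)$ bits, and these are shared among $n$ independent entries. But this
protects only a \emph{typical} value of the critical entry, and it applies equally
to the two queries above. The difficulty is to protect \emph{every} value, with
exponentially small $\delta$, against queries that are aimed at it.

The proof has two main steps. For fixed queries, we multiply the square root of
the distribution of the answers by a rapidly oscillating phase built from the
adversary's test. The entropy bound survives this modulation, and Fourier analysis
then shows that the test is insensitive in all directions. For adaptive queries,
we show that smoothness of a random half of the database forces the probability of
each single transcript to be nearly log-convex in the number of copies of the
critical entry. Subsampling thus appears in the analysis only. We borrow the
link between entropy and almost invariance of $\sqrt P$ from the theory of random
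walks \cite{BDKY15,O18}, and the extraction of Bernoulli parts from Mineka
\cite{M73}. The lower bound is a form of the tracing attack \cite{H08,DSSUV15}.

Sections~\ref{sec:db} and~\ref{sec:priv} fix the model.
Section~\ref{sec:noise} analyzes the internal noise of a fixed set of tables, and
Section~\ref{sec:comp} derives the composition theorem and its converse.
Section~\ref{sec:versus} compares exact answers with distorted ones. Limitations
and open questions are collected at the end.

\section{Databases and Tables}\label{sec:db}

\begin{definition}[Databases and Queries]
An \textbf{entry} is an element of $W=\{0,1\}^d$, and its bits are the
\textbf{attributes}. A \textbf{database} of size $n$ consists of independent
entries $I_1,\ldots,I_n$ with distributions $\mu_1,\ldots,\mu_n$. A
\textbf{property query} $F$ asks for the number of entries in a set
$W_F\subseteq W$. It is \textbf{$t$-local} if membership in $W_F$ depends on at
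most $t$ attributes.
\end{definition}

An attribute with a larger range can be represented as a function of several
bits. Entries known to the adversary are point masses.

Write $x^S=\prod_{i\in S}x_i$. The \emph{table} of a nonempty set $T$ of
attributes is the list of the counts $\sum_j I_j^S$ for
$\emptyset\ne S\subseteq T$, and $|T|$ is its \emph{order}. It determines the
answer to every query that depends only on $T$. So we let the adversary ask for
whole tables. The sets $S$ occurring in $k$ tables of order at most $t$ form a
\emph{workload} $\cK$ with $|\cK|\le K:=2^tk$. The vector of all answers is
\[
  \sum_{j=1}^n\phi(I_j)\in\ZZ^\cK,\qquad\text{where }\ \phi(x):=(x^S)_{S\in\cK}.
\]

\begin{definition}[Diffuse Distribution]
Let $0<\gamma\le1$. A distribution on $W$ is \textbf{$(t,\gamma)$-diffuse} if it
can be generated in two stages. First, a set $A$ of free attributes and values for
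all other attributes are drawn from some joint distribution with
$\Pr[S\subseteq A]\ge\gamma$ for all $|S|\le t$. Then the free attributes are set
by independent fair coins.
\end{definition}

Here are three examples, each with a parameter $0<p\le1/2$.
\begin{itemize}
\item Draw an entry from any distribution, possibly a point mass, and flip each
bit independently with probability $p$. This is the same as making each attribute
free with probability $2p$, so $\gamma=(2p)^t$.
\item The same $\gamma$ works for every mixture of product distributions whose
attribute probabilities lie in $[p,1-p]$.
\item Consider a Markov random field of maximal degree $\Delta$ in which each
value of an attribute has probability at least $p$, given all others. Mark each
attribute with probability $1/2$ and take the marked components of size at most
$t$. Given all other attributes, these components are independent, and one of size
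$s$ can be made free with probability $(2p)^s$. Hence $\gamma=(p\,2^{-\Delta})^t$
works.
\end{itemize}

\section{Privacy}\label{sec:priv}

Two random variables $Y,Y'$ are \emph{$(\ee,\delta)$-indistinguishable} if
$\Pr[Y\in\mathcal S]\le e^\ee\Pr[Y'\in\mathcal S]+\delta$ for all sets
$\mathcal S$, and likewise with $Y,Y'$ exchanged. This relation is preserved
under mixtures. We apply the notion of \cite{BR25a} to an entire interaction.

\begin{definition}[Statistical Privacy under Composition]
An \textbf{adaptive} adversary asks for $k$ tables one after another, each
depending on the earlier answers and on his own coins. A \textbf{nonadaptive}
adversary fixes them in advance. Exact answers are
\textbf{$(\ee,\delta)$-statistical private} for the critical entry $I_j$ if for all
$\alpha,\beta\in W$ the transcripts obtained with $I_j$ fixed to $\alpha$ and to
$\beta$ are $(\ee,\delta)$-indistinguishable.
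\end{definition}

In \cite{BR25a} this case without a mechanism is called \emph{pure}, and
$\alpha,\beta$ range over the support of $\mu_j$ only. Our lower bound uses only
such values.

For a fixed workload, replacing $\beta$ by $\alpha$ shifts the answers by
$v=\phi(\alpha)-\phi(\beta)$. So the sum over the other entries has to hide this
shift. It will be enough to hide it weakly, but many times.

\begin{definition}[Hiding]
A random vector in $\ZZ^\cK$ \textbf{hides $v$ with multiplicity $N$} if it is
distributed as a sum of independent vectors, and for $N$ of these summands $Z$ the
total variation distance between $Z$ and $Z+v$ is at most $1/2$.
\end{definition}

For summable $q\ge0$ on $\ZZ^\cK$ let $B_v(q):=\sum_y\sqrt{q(y)q(y+v)}$. This
functional is homogeneous and, by Cauchy--Schwarz, superadditive.

\begin{lemma}\label{lem:bernoulli}
Let $Y$ have distribution $Q$ and hide $v$ with multiplicity $N\ge1$.
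\begin{enumerate}
\item[(a)] For $0<\ee\le1$, $Y$ and $Y+v$ are
$(\ee,3e^{-\ee^2N/50})$-indistinguishable.
\item[(b)] $B_v(Q)\ge1-2/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $v\ne0$, and let $P$ be the distribution of one of the $N$ summands. The
function $\min(P(y),P(y+v))$ has mass at least $1/2$. Scale it to a function $o$
of mass exactly $1/2$. Then $\frac12(o(y)+o(y-v))\le P(y)$. So with probability
$1/2$ the summand has the form $Z'+bv$ with an independent fair bit $b$. Hence
$Q$ is a mixture of translates of $v\cdot\Bin(r,1/2)$, where $r\sim\Bin(N,1/2)$.

Let $p_j$ and $q_j$ be the probabilities of $\Bin(r,1/2)$ and $\Bin(r+1,1/2)$, and
put $y_j=j/(r+1)$. Then $p_{j-1}=2q_jy_j$ and $p_j=2q_j(1-y_j)$.

(a) The inequality $p_{j-1}>e^\ee p_j$ requires $y_j>1/2+\ee/5$. By Hoeffding's
inequality these $p_{j-1}$ sum to at most $2e^{-2\ee^2r/25}$. The other direction
is symmetric, and $\Pr[r<N/4]\le e^{-N/8}$.

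(b) We have
\[
 1-\sum_j\sqrt{p_jp_{j-1}}\le\frac12\sum_j\frac{(p_j-p_{j-1})^2}{p_j+p_{j-1}}
 =\sum_jq_j(1-2y_j)^2=\frac1{r+1},
\]
and $\E[1/(r+1)]\le2/(N+1)$. \qed
\end{proof}

\section{Internal Noise}\label{sec:noise}

In this section the workload $\cK$ is fixed. For $j=1,\ldots,n'$, where $n'\le n$,
let $X_j$ and $X_j'$ have the same $(t,\gamma)$-diffuse distribution, which may
depend on $j$. All $2n'$ variables are independent. Let $\Pi$ be the list of the
\emph{unordered} pairs $\{X_j,X_j'\}$, and put
\[
  Y:=\sum_j\phi(X_j),\qquad a_j:=\phi(X_j)-\phi(X_j')\in\{0,\pm1\}^\cK .
\]
Given $\Pi$, the vector $Y$ is distributed as a translate of $\sum_jb_ja_j$ with
independent fair bits $b_j$. The signs of the $a_j$ play no role in what follows.
We show that this sum hides every $\phi(\alpha)-\phi(\beta)$. The parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
 L=\lceil\log_2n\rceil,\qquad \kappa=\frac{400\cdot9^t}{\gamma},\qquad
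 \eta=\frac1{40000\,\kappa},\qquad \Gamma=\frac{20\cdot2^tL^{3/2}}{\sqrt\eta},\\
 m=\left\lceil\frac{4\cdot8^tK\,\Gamma^{2t}}{\eta^2}\right\rceil,\qquad
 m_0=(3L)^t\,m,\qquad N=\left\lfloor\frac{n'}{m_0}\right\rfloor .
\end{gathered}
\end{equation}
For fixed $t$ and $\gamma$ we have $m_0=O(kL^{4t})$. We assume $n\ge 2$ and
$N\ge1$. Then
\begin{equation}\label{eq:size}
 2K\le m\le n\le2^L,\qquad 2^{-L}\sqrt K\le m^{-1/2},\qquad
 m\eta^2/256\ge200\,KL/\eta .
\end{equation}

\subsection{Regular Blocks}

For a complex unit vector $\psi\in\ell^2(\ZZ^\cK)$ and $u\in\ZZ^\cK$ let
$\|u\|_\psi:=\|\psi(\cdot+u)-\psi\|_2$. By Plancherel's theorem there is a
probability measure $\sigma_\psi$ on $[-\pi,\pi]^\cK$ with
\begin{equation}\label{eq:plancherel}
 \|u\|_\psi^2=\int|1-e^{\ii\ip\xi u}|^2\,d\sigma_\psi(\xi)\qquad\text{for all }u.
\end{equation}
For a set $J$ of indices define
\[
 \cE_J(\xi):=\frac1{|J|}\sum_{j\in J}|1-e^{\ii\ip\xi{a_j}}|^2,\qquad
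 \cE(\xi):=\E\,\cE_{\{1,\ldots,n'\}}(\xi).
\]
We write $\cE_J[\psi]$ and $\cE[\psi]$ for their integrals against $\sigma_\psi$.
Thus $\cE_J[\psi]$ is the average of $\|a_j\|_\psi^2$ over $J$. Call $J$ a
\emph{regular block} if $|J|=m$ and $|\cE_J(\xi)-\cE(\xi)|\le\eta$ for all $\xi$.

\begin{lemma}\label{lem:blocks}
Except with probability $\delta_0:=e^{-200NKL}$ over $\Pi$, there are
$\lfloor n'/m\rfloor$ disjoint regular blocks.
\end{lemma}

\begin{proof}
Every term $|1-e^{\ii\ip\xi{a_j}}|^2$ lies in $[0,4]$ and is $2K$-Lipschitz in the
maximum norm of $\xi$. There is a grid of at most $(27K/\eta)^K$ points within
distance $\eta/(8K)$ of every $\xi$. It suffices to have $|\cE_J-\cE|\le\eta/2$
on this grid. By \eqref{eq:size}, $2n(27K/\eta)^K\le e^{m\eta^2/256}$.

By Hoeffding's inequality, $|\cE_{\{1,\ldots,n'\}}-\cE|\le\eta/4$ holds on the grid
except with probability
$2(27K/\eta)^Ke^{-n'\eta^2/128}\le e^{-n'\eta^2/256}\le\delta_0$.
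Fix such vectors $a_j$ and choose $\lfloor n'/m\rfloor$ disjoint sets of size $m$
at random. Hoeffding's inequality also holds for sampling without replacement
\cite{H63}. So the probability that one of these sets $J$ has
$|\cE_J-\cE_{\{1,\ldots,n'\}}|>\eta/4$ at some grid point is at most
$2n(27K/\eta)^Ke^{-m\eta^2/128}<1$. \qed
\end{proof}

From now on the $a_j$ are fixed. For a set $U$ of indices let
$Z_U=\sum_{j\in U}b_ja_j$, let $P_U$ be its distribution, and let
$\Av_Uf(z):=\E f(z+Z_U)$. For disjoint sets, $\Av_{U\cup V}=\Av_U\Av_V$. A
\emph{test} is a function $f:\ZZ^\cK\to[0,1]$. Averages and translates of tests are
tests. Let $\tv_U(u)$ be the total variation distance between $Z_U$ and $Z_U+u$,
and write $\|u\|_U$ for $\|u\|_\psi$ with $\psi=\sqrt{P_U}$. The standard comparison
with the Hellinger distance reads
\begin{equation}\label{eq:hell}
 \tfrac12\|u\|_U^2\le\tv_U(u)\le\|u\|_U .
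\end{equation}

\subsection{Modulation}

The entropy of $Z_U$ is small, so $\sqrt{P_U}$ is almost invariant under most shifts
$a_j$. The next lemma shows that this remains true after multiplication by the
phase $e^{\ii\omega G}$ of an averaged test $G$, even for $\omega$ of order
$\sqrt m$. To see its purpose, imagine that $G$ is linear. Then the phase
translates $\sigma_\psi$ by $\omega\nabla G$. If $\cE$ is small only near the origin,
$\nabla G$ can have length only $O(m^{-1/2})$.

\begin{lemma}\label{lem:modulation}
Let $U$ and $V$ each contain a regular block, let $f$ be a test and $G=\Av_Vf$. For
$0\le\omega\le\sqrt{\eta m}$ the unit vector $\psi=\sqrt{P_U}\,e^{\ii\omega G}$
satisfies $\cE[\psi]\le9\eta$.
\end{lemma}

\begin{proof}
Let $J'\subseteq U$ and $J\subseteq V$ be regular. The $b_j$ are independent, and
every coordinate of $Z_{J'}$ takes at most $m+1$ values. So the mutual informations
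satisfy
\[
 \sum_{j\in J'}\mathrm I(b_j;Z_U)\le\mathrm H(Z_{J'})\le K\ln(m+1).
\]
Here $\mathrm I(b_j;Z_U)=\frac12(D_0+D_1)$, where $D_b$ is the relative entropy of
$Z_{U\setminus\{j\}}+ba_j$ with respect to $Z_U$. Relative entropy dominates the
squared $\ell^2$ distance of the square roots. Passing from $Z_U+a_j$ via
$Z_{U\setminus\{j\}}+a_j$ to $Z_U$ therefore gives
$\|a_j\|_U^2\le(\sqrt{D_0}+\sqrt{D_1})^2\le4\,\mathrm I(b_j;Z_U)$. By
\eqref{eq:size}, $\cE_{J'}[\sqrt{P_U}]\le4K\ln(m+1)/m\le\eta$. Since both blocks are
regular, $\cE_J[\sqrt{P_U}]\le3\eta$.

For $j\in J$ let $G_j=\Av_{V\setminus\{j\}}f$ and
$g_j(z)=\frac12(G_j(z+a_j)-G_j(z))$. Up to sign, the $g_j(z)$ are first-level
Fourier coefficients of the $[0,1]$-valued function $b\mapsto f(z+Z_V)$. Hence
$\sum_jg_j(z)^2\le1/4$ for every $z$. From $G_j(z+a_j)=G(z)+g_j(z)$ and
$G_j=G-g_j$ we get
\[
 G(z+a_j)-G(z)=g_j(z)+g_j(z+a_j).
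\]
For $r,r'\ge0$ we have
$|re^{\ii y}-r'e^{\ii y'}|\le|r-r'|+\min(r,r')\,|y-y'|$. Therefore
\[
 \|a_j\|_\psi\le\|a_j\|_U+2\omega\big(\E\,g_j(Z_U)^2\big)^{1/2}.
\]
Squaring and averaging over $J$ gives $\cE_J[\psi]\le6\eta+2\omega^2/m\le8\eta$.
As $J$ is regular, the claim follows. \qed
\end{proof}

\subsection{Aperiodicity}

We now locate the frequencies where $\cE$ is small. This is the only step of the
privacy proof that uses diffuseness. Let $\tn y$ be the distance from $y$ to
$2\pi\ZZ$. For a function $p$ on a cube, $\partial_ip$ is its value at $x_i=1$ minus
its value at $x_i=0$, and $\partial_S=\prod_{i\in S}\partial_i$. We write $p\equiv q$
if all values of $p-q$ lie in $2\pi\ZZ$.

\begin{lemma}\label{lem:phase}
Let $p$ be a real polynomial of degree at most $t$ on $\{0,1\}^r$, let $x$ be
uniform, and put $\vartheta(p):=\Var(e^{\ii p(x)})=1-|\E e^{\ii p(x)}|^2$.
\begin{enumerate}
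\item[(a)] If $\vartheta(p)\le9^{-t}/100$, then $p\equiv q$ for a polynomial $q$ of
degree at most $t$ with $\Var q\le2\vartheta(p)$.
\item[(b)] For $1\le s\le t$, \
$\E\min\big(1,\sum_{|S|=s}\tn{\partial_Sp(x)}^2\big)\le100\cdot9^t\,\vartheta(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction on $r+t$. The cases $r=0$ and $t=0$ are trivial. Write
$\vartheta=\vartheta(p)$, and let $p_0,p_1$ be the restrictions to $x_r=0,1$. By the
law of total variance one of them, by symmetry $p_0$, has
$\vartheta(p_0)\le\vartheta$. So $p_0\equiv q_0$ with $\Var q_0\le2\vartheta$.

The difference $p'=p_1-p_0$ has degree at most $t-1$. Conditioning on all variables
except $x_r$ shows $\E|e^{\ii p'}-1|^2\le4\vartheta$. Hence
$\vartheta(p')\le4\vartheta$, and $p'\equiv q'$ for some $q'$ of degree at most $t-1$
with $\Var q'\le8\vartheta$. We may assume that the mean $y$ of $q'$ lies in
$[-\pi,\pi]$. Then
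\[
 \tfrac2\pi|y|\le|e^{\ii y}-1|\le\|e^{\ii q'}-1\|_{L^2}+\|q'-y\|_{L^2}
 \le(2+\sqrt8)\sqrt\vartheta,
\]
so $\|q'\|_{L^2}\le8.2\sqrt\vartheta$. The polynomial $q=q_0+x_rq'$ satisfies
$q\equiv p$ and $\Var q\le(\sqrt2+8.2)^2\vartheta\le9^{-t}$.

This crude bound improves itself. Let $w=q(x)-q(x')$ with an independent copy $x'$.
Bonami's lemma \cite{OD14} states $\E w^4\le9^t(\E w^2)^2$ for polynomials of degree
at most $t$ in fair bits. Therefore
\[
 \vartheta=\E(1-\cos w)\ge\frac{\E w^2}2-\frac{\E w^4}{24}
 \ge\Var q-\frac{9^t}6(\Var q)^2\ge\frac56\Var q .
\]

(b) We may assume $\vartheta\le9^{-t}/100$. Take $q$ from (a). Then
$\partial_Sp\equiv\partial_Sq$, and the Fourier expansion of $q$ gives
$\sum_{|S|=s}\E(\partial_Sq)^2=4^s\sum_T\binom{|T|}s\hat q(T)^2\le8^t\Var q
\le2\cdot8^t\vartheta$. \qed
\end{proof}

Let $e_S$ denote the unit vectors of $\ZZ^\cK$. For $p(x)=\ip\xi{\phi(x)}$ we have
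\begin{equation}\label{eq:link}
 \partial_Sp(x)=\xi_S+\ip\xi{\ell_S(x)},\qquad\text{where }\
 \ell_S(x):=\sum_{T\in\cK,\ T\supsetneq S}x^{T\setminus S}e_T .
\end{equation}
So $\cE$ controls $\xi_S$ up to a contribution from larger sets. Let
$\cC\subseteq\cK$ be a family of sets of the same size $s$. We attach three random
vectors to it.
\begin{itemize}
\item $R=\sum_{S\in\cC}R_Se_S$, where the $R_S+1$ are independent Poisson variables
with mean $1$.
\item $h=\sum_{S\in\cC}c_S\ell_S(x)$ and $h'=\sum_{S\in\cC}c'_S\ell_S(x)$, where the
$c_S,c_S'$ are independent fair bits and $x$ is a fresh copy of $X_j$ for a uniformly
random $j$.
\end{itemize}

\begin{lemma}\label{lem:aperiodic}
Every unit vector $\psi$ satisfies
$\E\|R\|_\psi^2\le\kappa\big(\cE[\psi]+\E\|h-h'\|_\psi^2\big)$.
\end{lemma}

\begin{proof}
Fix $\xi\in[-\pi,\pi]^\cK$ and let $p(x)=\ip\xi{\phi(x)}$. Generate $x$ in two
stages, with free set $A$. Since $\min(1,cy)\ge c\min(1,y)$ for $0\le c\le1$, and by
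\eqref{eq:link},
\begin{align*}
 \gamma\min\Big(1,\sum_{S\in\cC}\xi_S^2\Big)
 &\le\E\min\Big(1,\sum_{S\in\cC,\,S\subseteq A}\xi_S^2\Big)\\
 &\le2\,\E\min\Big(1,\sum_{|S|=s,\,S\subseteq A}\tn{\partial_Sp(x)}^2\Big)
  +2\,\E\min\Big(1,\sum_{S\in\cC}\tn{y_S}^2\Big),
\end{align*}
where $y_S=\ip\xi{\ell_S(x)}$.

The value $\cE(\xi)$ is the average of $2\Var(e^{\ii p(X_j)})$. It is thus at least
twice the expected variance of $e^{\ii p}$ on the subcube chosen in the first stage.
By Lemma~\ref{lem:phase}(b) on that subcube, the first term is at most
$100\cdot9^t\,\cE(\xi)$.

For fixed $x$, the inequality $\cos^2(y/2)\le e^{-\tn y^2/4}$ gives
\[
 \E_{c,c'}|1-e^{\ii\ip\xi{h-h'}}|^2=2-2\prod_{S\in\cC}\cos^2\frac{y_S}2
 \ge\frac25\min\Big(1,\sum_{S\in\cC}\tn{y_S}^2\Big).
\]
So the second term is at most $5\,\E|1-e^{\ii\ip\xi{h-h'}}|^2$.

Finally, the $R_S$ have mean $0$ and variance $1$, whence
$\E|1-e^{\ii\ip\xi R}|^2\le4\min(1,\sum_{S\in\cC}\xi_S^2)$. Combine these bounds and
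integrate against $\sigma_\psi$, using \eqref{eq:plancherel}. \qed
\end{proof}

\subsection{Smoothing}

Next we bound the discrete gradient $\Delta_SG(z):=G(z+e_S)-G(z)$ of an averaged
test, going from large sets $S$ to small ones. The count of a small set can be
nearly determined by the counts of its supersets, so we need the weights
$w_S:=|\{T\in\cK:T\supseteq S\}|$. Every set in $\cK$ has at most $2^t$ subsets. Thus
\begin{equation}\label{eq:weights}
 \sum_{S\in\cK}w_S\le2^tK\qquad\text{and}\qquad\sum_{T\supseteq S}w_T\le2^tw_S .
\end{equation}
For $1\le s\le t+1$ define
\[
 \Lambda_s(G):=\sup_z\Big(\sum_{|S|\ge s}\frac{(\Delta_SG(z))^2}{w_S}\Big)^{1/2},
 \qquad\lambda_s:=\frac{\Gamma^{t+1-s}}{\sqrt m}.
\]
An \emph{$s$-vector} is a vector in $\{0,1\}^\cK$ supported on sets of size at least
$s$.

\begin{lemma}\label{lem:path}
Every $s$-vector $u$ satisfies $|G(z+u)-G(z)|\le2\sqrt{2^tK}\,\Lambda_s(G)$.
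\end{lemma}

\begin{proof}
Add the $r$ nonzero coordinates of $u$ in random order. Suppose that $j$ of them
remain, with total weight $w$. By Cauchy--Schwarz the next step changes $G$ by at
most $\Lambda_s(G)\sqrt w/j$ in expected absolute value. Moreover
$\E w\le2^tKj/r$ by \eqref{eq:weights}. Now use $\sum_{j\le r}(jr)^{-1/2}\le2$. \qed
\end{proof}

Call a set $U$ of indices \emph{$s$-smoothing} if $\Lambda_s(\Av_Uf)\le\lambda_s$ for
all tests $f$. Supersets of such sets are again $s$-smoothing. By
Lemma~\ref{lem:path} and the choice of $m$, an $s$-smoothing set $U$ satisfies
\begin{equation}\label{eq:hide}
 \tv_U(u)\le2\sqrt{2^tK}\,\lambda_1\le2^{-t}\eta\qquad\text{for all $s$-vectors }u.
\end{equation}

For the next two lemmas fix $s\le t$ and a number $D\ge1$, and put
\[
 \cC=\{S\in\cK:\ |S|=s,\ D\le w_S<2D\},\qquad
 \rho:=\sqrt{8D}\;2^tL\,\lambda_{s+1}.
\]
The first lemma deals with the contribution of the larger sets in \eqref{eq:link}.

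\begin{lemma}\label{lem:links}
Let $V$ contain $L+1$ disjoint $(s+1)$-smoothing sets, let $f$ be a test and
$G=\Av_Vf$. Then for all $z$ and $x$,
\[
 \sum_{S\in\cC}\big(G(z+\ell_S(x))-G(z)\big)^2\le\rho^2 .
\]
\end{lemma}

\begin{proof}
Let $U$ be the union of $L$ of these sets, $U_1,\ldots,U_L$. Then $G=\Av_UG_0$ for a
test $G_0$ with $\Lambda_{s+1}(G_0)\le\lambda_{s+1}$. We claim that for every test
$\varphi$ and every $(s+1)$-vector $u$,
\begin{equation}\label{eq:dominate}
 \Av_U\varphi(z+u)\le L\,\Av_U\varphi(z)+2^{-L}.
\end{equation}
Independently for each $l$, call $l$ a success with probability
$\min(1,P_{U_l}(Z_{U_l}+u)/P_{U_l}(Z_{U_l}))$. By \eqref{eq:hide}, each $l$ is a
success with probability at least $1/2$. On this event the measure induced by
$Z_{U_l}+u$ is at most $P_{U_l}$. So the event contributes at most $\Av_U\varphi(z)$ to
$\E\varphi(z+u+Z_U)$. No success occurs with probability at most $2^{-L}$, which
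proves \eqref{eq:dominate}.

Fix $z$. For $|T|>s$ put $y_T:=L\,\Av_U|\Delta_TG_0|(z)+2^{-L}$. By
\eqref{eq:dominate}, $|\Delta_TG(z+u)|\le y_T$ for all $(s+1)$-vectors $u$. By
Minkowski's inequality and \eqref{eq:size},
\[
 \Big(\sum_{|T|>s}y_T^2/w_T\Big)^{1/2}\le L\lambda_{s+1}+2^{-L}\sqrt K
 \le2L\lambda_{s+1}.
\]
Add the coordinates of $\ell_S(x)$ one at a time and use \eqref{eq:weights}:
\[
 \big(G(z+\ell_S(x))-G(z)\big)^2\le\Big(\sum_{T\supsetneq S}y_T\Big)^2
 \le2^t\cdot2D\sum_{T\supsetneq S}\frac{y_T^2}{w_T}.
\]
In the sum over $S\in\cC$ each $T$ occurs at most $2^t$ times. \qed
\end{proof}

Let $M(G):=\sup_z\big(\sum_{S\in\cC}(\Delta_SG(z))^2\big)^{1/2}$. The central step is
that each further averaging halves this quantity, up to an additive term.

\begin{lemma}\label{lem:contract}
Let $V$ and $G$ be as in Lemma~\ref{lem:links}, and let $U$ be $(s+1)$-smoothing.
Suppose that $U$ and $V$ each contain a regular block. Then
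\[
 M(\Av_UG)\le3\rho/\sqrt\eta+M(G)/2 .
\]
\end{lemma}

\begin{proof}
Write $Z=Z_U$, $M=M(G)$ and $\omega_0=\sqrt\eta/\rho\le\sqrt{\eta m}$. By translating
$f$, it suffices to bound the gradient of $\Av_UG$ at the origin.

\emph{Step 1: the shift $R$ rarely changes $G$ by much.} For $0\le\omega\le\omega_0$
let $\psi=\sqrt{P_U}\,e^{\ii\omega G}$. The vector $\psi(\cdot+u)$ has distance
$\|u\|_U$ from $\sqrt{P_U}\,e^{\ii\omega G(\cdot+u)}$. Hence for all $u,u'$,
\begin{equation}\label{eq:compare}
 \Big|\,\|u-u'\|_\psi-
 \big(\E|e^{\ii\omega G(Z+u)}-e^{\ii\omega G(Z+u')}|^2\big)^{1/2}\Big|
 \le\|u\|_U+\|u'\|_U .
\end{equation}
Each of $h,h'$ is a sum of at most $2^t$ many $(s+1)$-vectors. So
$\|h\|_U,\|h'\|_U\le\sqrt{2\eta}$ by \eqref{eq:hide} and \eqref{eq:hell}. For fixed $z$
and $x$, the Efron--Stein inequality \cite{BLM13} for the bits $c_S$ and
Lemma~\ref{lem:links} give
\[
 \E\big(G(z+h)-G(z+h')\big)^2
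 \le\E\sum_{S\in\cC}\big(G(z+h+\ell_S(x))-G(z+h)\big)^2\le\rho^2 .
\]
Thus \eqref{eq:compare} yields
$\E\|h-h'\|_\psi^2\le(2\sqrt{2\eta}+\omega\rho)^2\le16\eta$. By
Lemmas~\ref{lem:modulation} and~\ref{lem:aperiodic},
\begin{equation}\label{eq:zeta}
 \E\|R\|_\psi^2\le25\kappa\eta=\zeta^2,\qquad\text{where }\zeta:=1/40 .
\end{equation}
For $\omega=0$ this says $\E\|R\|_U^2\le\zeta^2$. Now \eqref{eq:compare} with $u=R$
and $u'=0$ gives
\[
 \E\,|e^{\ii\omega(G(Z+R)-G(Z))}-1|^2\le4\zeta^2 .
\]
If $|y|\ge2/\omega_0$, the average of $|e^{\ii\omega y}-1|^2$ over
$\omega\in[0,\omega_0]$ is $2-2\sin(\omega_0y)/(\omega_0y)\ge1$. So
$|G(Z+R)-G(Z)|\ge2/\omega_0$ has probability at most $4\zeta^2$. Let $R'$ be an
independent copy of $R$ and $\Xi:=G(Z+R)-G(Z+R')$. Then
\begin{equation}\label{eq:weak}
 \Pr[\,|\Xi|>4/\omega_0]\le8\zeta^2 .
\end{equation}

\emph{Step 2: from increments to the gradient.} A Poisson variable $X$ with mean $1$
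and a bounded function $\varphi$ satisfy
$\E[\varphi(X+1)-\varphi(X)]=\E[(X-1)\varphi(X)]$ and the Poincar\'e inequality
$\Var\varphi(X)\le\E(\varphi(X+1)-\varphi(X))^2$. The latter tensorizes \cite{BLM13},
so $\E\,\Xi^2\le2M^2$. For a unit vector $\theta\in\mathbb R^\cC$ let
$\Phi=\sum_S\theta_S\Delta_SG$. The identity gives
\[
 \E\,\Phi(Z+R)=\E\big[G(Z+R)\ip\theta R\big]=\tfrac12\E\big[\Xi\,\ip\theta{R-R'}\big].
\]
The variable $\ip\theta{R-R'}$ has second moment $2$ and fourth moment
$12+2\sum\theta_S^4\le16$. Split according to the event in \eqref{eq:weak} and apply
H\"older's inequality with exponents $2,4,4$ on it:
\[
 \E\,\Phi(Z+R)\le\frac12\cdot\frac4{\omega_0}\cdot\sqrt2
 +\frac12\cdot\sqrt2M\cdot2\cdot(8\zeta^2)^{1/4}\le\frac3{\omega_0}+0.4\,M .
\]
Since $|\Phi|\le M$, dropping $R$ changes the left side by at most
$2M\,\E\tv_U(R)\le2\zeta M=0.05\,M$, by \eqref{eq:hell} and \eqref{eq:zeta}. Finally,
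$\E\,\Phi(Z)=\sum_S\theta_S\Delta_S(\Av_UG)(0)$, and $\theta$ was arbitrary. \qed
\end{proof}

\begin{lemma}\label{lem:induction}
For $1\le s\le t+1$, every set containing $(3L)^{t+1-s}$ disjoint regular blocks is
$s$-smoothing.
\end{lemma}

\begin{proof}
For $s=t+1$ there is nothing to show. Let $s\le t$, assume the claim for $s+1$, and
let $U$ be such a set. Since $2L+1\le3L$, we can partition $U$ into $2L+1$ sets that
are $(s+1)$-smoothing and contain a regular block each. Given a test $f$, average it
over $L+1$ of them. The result $G$ is a test, so $M(G)\le\sqrt K$. Applying
Lemma~\ref{lem:contract} to each of the other $L$ sets in turn gives
\[
 M(\Av_Uf)\le6\rho/\sqrt\eta+2^{-L}\sqrt K\le7\rho/\sqrt\eta .
\]
So the family $\cC$ contributes at most
$49\rho^2/(\eta D)=392\cdot4^tL^2\lambda_{s+1}^2/\eta$ to $\Lambda_s(\Av_Uf)^2$. At most
$L$ values $D=1,2,4,\ldots$ cover all sets of size $s$, and the larger sets contribute
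at most $\lambda_{s+1}^2$. The total is at most $\Gamma^2\lambda_{s+1}^2=\lambda_s^2$.
\qed
\end{proof}

Now arrange the blocks of Lemma~\ref{lem:blocks} into $N$ groups of $(3L)^t$ blocks.
Each group $U$ is $1$-smoothing. Since $\phi(\alpha)$ and $\phi(\beta)$ are
$1$-vectors, \eqref{eq:hide} gives $\tv_U(\phi(\alpha)-\phi(\beta))\le\eta\le1/2$. This
proves the following.

\begin{theorem}\label{thm:hide}
Except with probability $\delta_0=e^{-200NKL}$ over $\Pi$, the vector $Y$ conditioned on
$\Pi$ hides $\phi(\alpha)-\phi(\beta)$ with multiplicity $N$ for all
$\alpha,\beta\in W$.
\end{theorem}

\section{Composition}\label{sec:comp}

\subsection{Subsampling and Log-Convexity}

Theorem~\ref{thm:hide} concerns most answers to one workload. An adaptive adversary
may use a different workload for every transcript, so we need a statement about single
answers. Suppose that both $X_j$ and $X_j'$ are entries of the database. Then $Y$ is
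the answer on a subsample that contains one entry of each pair, and the answer on the
whole database says nothing about which one.

\begin{lemma}\label{lem:convex}
Let $P$ be the distribution of $\sum_j(\phi(X_j)+\phi(X_j'))$, let
$v=\phi(\alpha)-\phi(\beta)$ and $N\ge2$. Then for every $z$,
\[
 \sqrt{P(z-v)\,P(z+v)}\ \ge\ (1-2/N)\,\big(P(z)-\delta_0\big).
\]
\end{lemma}

\begin{proof}
Let $Q$ be the distribution of $Y$, so that $P=Q*Q$. Then $q(y):=Q(y)Q(z-y)$ is the
probability that $Y=y$ and that the total is $z$. By Cauchy--Schwarz,
\begin{align*}
 B_v(q)&=\sum_y\sqrt{Q(y)Q(z-v-y)}\,\sqrt{Q(y+v)Q(z-y)}\\
 &\le\sqrt{P(z-v)\,P(z+v)} .
\end{align*}
On the other hand, the total is a function of $\Pi$. So $q$ is the sum, over all $\Pi$
with total $z$, of $\Pr[\Pi]$ times the distribution of $Y$ given $\Pi$. By
Theorem~\ref{thm:hide} and Lemma~\ref{lem:bernoulli}(b), these distributions have
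$B_v\ge1-2/N$, apart from a total weight of at most $\delta_0$. Superadditivity
completes the proof. \qed
\end{proof}

\subsection{The Composition Theorem}

\begin{theorem}\label{thm:main}
Let the adversary receive the exact answers to $k$ tables of order at most $t$ from a
database of size $n\ge2$. Assume one of the following.
\begin{enumerate}
\item[(a)] He is nonadaptive, and $n'$ of the noncritical entries are
$(t,\gamma)$-diffuse.
\item[(b)] He is adaptive, and the noncritical entries include $n'$ disjoint pairs,
each consisting of two entries with the same $(t,\gamma)$-diffuse distribution.
\end{enumerate}
Then for every $0<\ee\le1$ the answers are $(\ee,\delta)$-statistical private with
\[
 \delta=4\exp\Big(-\frac{\ee^2}{50}\Big\lfloor\frac{n'}{m_0}\Big\rfloor\Big),
\]
where $m_0=O_{t,\gamma}(k\log^{4t}n)$ is given by \eqref{eq:par}.
\end{theorem}

For identically distributed entries, (b) holds with $n'=\lfloor(n-1)/2\rfloor$, which
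gives the bound in the introduction. It holds with $n'\ge n/4-1$ if the entries are
diffuse and fall into at most $n/2$ classes of equal distribution. The class of every
person may be known to the adversary.

\begin{proof}
The bound is trivial for $N<20$, so let $N\ge20$. Fix $\alpha$ and $\beta$, the coins of
the adversary, and all noncritical entries that do not occur in the assumption.

(a) Call the diffuse entries $X_j$, and let $X_j'$ be independent copies that exist only
in the analysis. Condition on $\Pi$. Theorem~\ref{thm:hide} and
Lemma~\ref{lem:bernoulli}(a) give $\delta\le3e^{-\ee^2N/50}+\delta_0$.

(b) For an integer $r\ge0$ consider the experiment in which the critical entry
contributes $\beta^S+r(\alpha^S-\beta^S)$ to the count of $S$. The cases $r=0$ and $r=1$
are the two real situations. For $r\ge2$ impossible counts may appear, and we extend the
strategy of the adversary to them arbitrarily. Let $g_\tau(r)$ be the probability of the
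transcript $\tau$ in experiment $r$. Then
\begin{equation}\label{eq:total}
 \sum_\tau g_\tau(r)=1\qquad\text{for every }r.
\end{equation}

Consider a transcript with $g_\tau(1)>0$. There are at most $(n+1)^K$ of them. It
determines a workload, and in each experiment it occurs precisely if all counts of this
workload have the values recorded in $\tau$. Hence $g_\tau(r)=P(z-rv)$, where $P$ and $v$
belong to that workload and $z$ does not depend on $r$. By Lemma~\ref{lem:convex},
whenever $r\ge1$ and $g_\tau(r)\ge N\delta_0/2$,
\begin{equation}\label{eq:logconvex}
 g_\tau(r-1)\,g_\tau(r+1)\ge(1-2/N)^4g_\tau(r)^2\ge e^{-10/N}g_\tau(r)^2 .
\end{equation}

It suffices to bound the probability, in experiment $1$, of the transcripts with
$g_\tau(1)>e^\ee g_\tau(0)$. Those with $g_\tau(1)<N\delta_0/2$ contribute at most
$(n+1)^KN\delta_0\le e^{-N}$. For the others, put $r_0=\lfloor\ee N/20\rfloor$.
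Induction on $r$ with \eqref{eq:logconvex} shows
\[
 \frac{g_\tau(r+1)}{g_\tau(r)}\ge e^{\ee-10r/N}\ge e^{\ee/2}\qquad
 \text{for }1\le r\le r_0 .
\]
Indeed, $g_\tau$ increases along the way, so \eqref{eq:logconvex} remains applicable.
Hence $g_\tau(1)\le e^{-\ee r_0/2}g_\tau(r_0+1)$. By \eqref{eq:total} these transcripts
contribute at most $e^{-\ee r_0/2}\le2e^{-\ee^2N/40}$. Exchanging $\alpha$ and $\beta$
gives the other direction. \qed
\end{proof}

The method also applies to properties that involve many attributes, if no combination
of them is nearly constant modulo $2\pi$.

\begin{corollary}\label{cor:general}
Let the entries be identically distributed, and let $X,X'$ be two of them. Let an
adaptive adversary ask $k$ arbitrary property queries. Suppose that in every possible
run their indicator functions $F_1,\ldots,F_k$ satisfy
\[
 \E\,\big|1-e^{\ii\sum_l\xi_l(F_l(X)-F_l(X'))}\big|^2\ge\gamma\min(1,\|\xi\|_2^2)
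 \qquad\text{for all }\xi\in[-\pi,\pi]^k,
\]
where $0<\gamma\le1$. Then the conclusion of Theorem~\ref{thm:main} holds with $t=1$ and
$n'=\lfloor(n-1)/2\rfloor$.
\end{corollary}

\begin{proof}
Take $\phi=(F_1,\ldots,F_k)$, with coordinates indexed by singletons, so that all
$\ell_S$ vanish. The assumption implies Lemma~\ref{lem:aperiodic} directly. All other
steps use only that $\phi$ takes values in $\{0,1\}^\cK$. \qed
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let all $n$ entries have the same $(t,\gamma)$-diffuse distribution. If the exact
answers to $k$ different tables of order at most $t$ are $(\ee,\delta)$-statistical
private and $\ee+\delta\le1/4$, then $k\le64(\ee+\delta)^2n$.
\end{theorem}

\begin{proof}
Let $\bar\phi$ and $\Sigma$ be the mean and the covariance matrix of $\phi(I_1)$. For
$\xi\ne0$ take a maximal $S$ with $\xi_S\ne0$. By \eqref{eq:link}, $\ip\xi{\phi(x)}$ is
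not constant on any subcube in which $S$ is free. So $\Sigma$ is invertible.

The quadratic form $(\phi(x)-\bar\phi)^{\top}\Sigma^{-1}(\phi(x)-\bar\phi)$ has
expectation $|\cK|\ge k$. Hence it has a value $s\ge k$ at some $\alpha$ in the support.
The function $\chi(x)=(\phi(\alpha)-\bar\phi)^{\top}\Sigma^{-1}(\phi(x)-\bar\phi)$ has
mean $0$ and variance $s$, and $\chi(\alpha)=s$. Choose $\beta$ in the support with
$\chi(\beta)\le0$.

The adversary can compute $\sum_j\chi(I_j)$. Let $H$ be the contribution of the
noncritical entries. Privacy implies that for every $y$,
\[
 \Pr[y-s\le H<y]\le\Pr[H+\chi(\alpha)\ge y]-\Pr[H+\chi(\beta)\ge y]\le\ee+\delta .
\]
By Chebyshev's inequality, $|H|<2\sqrt{ns}$ with probability at least $3/4$. Covering this
range by intervals of length $s$ gives $3/4\le(\ee+\delta)(4\sqrt{n/s}+1)$. Thus
$s\le64(\ee+\delta)^2n$. \qed
\end{proof}

Neither locality nor diffuseness can be dropped from Theorem~\ref{thm:main}. The two
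queries in the introduction, with $d=t$, force $\delta\ge1-n2^{-t}$. Next, let two
attributes be independent fair bits with probability $\gamma$, and equal to one common
fair bit otherwise. This distribution is $(t,\gamma)$-diffuse. With probability at least
$1-n\gamma$, the difference of the two counts comes from the critical entry alone and
separates the values $10$ and $00$. So $n$ must be at least of order $2^t$ and of order
$1/\gamma$.

\section{Exact Answers versus External Noise}\label{sec:versus}

In \cite{BR25a} the utility loss is the mean squared error of the reported fraction of
positive entries. Consider $k$ queries whose probabilities are bounded away from $0$ and
$1$. Splitting the database into $k$ equal parts as in \cite{BR26} has loss of order
$(k-1)/n$. The Gaussian mechanism of differential privacy has loss of order
$k\ln(1/\delta)/(\ee n)^2$, and for worst-case databases the linear growth in $k$ is
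unavoidable up to logarithmic factors \cite{BUV14}. Both methods work without locality
or diffuseness. Under these two assumptions Theorem~\ref{thm:main} has loss $0$. Up to
logarithmic factors, it covers the whole range of $k$ in which the Gaussian noise would be
smaller than the sampling variance $1/n$ of the data.

A curator who does not want to rely on a distribution can create the diffuseness himself.

\begin{corollary}
Flip every bit of a fixed database independently with probability $0<p\le1/2$, and publish
$k$ prespecified tables of order at most $t$ of the result. This mechanism is
$(\ee,\delta)$-differentially private, with $\delta$ as in Theorem~\ref{thm:main} for
$n'=n-1$ and $\gamma=(2p)^t$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(a) holds for all values $\alpha,\beta$ of the perturbed critical
entry. Average over them. \qed
\end{proof}

These tables are consistent, since they come from one set of records. General
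amplification by shuffling \cite{FMT21} would require $n$ to be exponential in $d$ here.

\section{Conclusion}

For local queries on diffuse data, internal noise composes like independent Gaussian
noise up to logarithmic factors. After $k$ exact answers $\ee$ is of order
$\sqrt{k\ln(1/\delta)/n}$, although the same entries hide the critical one each time. For
identically distributed entries this holds against adaptive adversaries, and no diffuse
distribution and no choice of tables does essentially better.

The result is asymptotic. The constants in \eqref{eq:par} are far too large for numerical
use, and we have not determined the correct power of $\log n$. With the dependence on all
parameters made explicit, $m_0\le k\,(2^tL/\gamma)^{O(t)}$. For a constant flipping
probability this is $k\,n^{o(1)}$ as long as $t=o(\sqrt{\log n})$. The examples above leave
room for an extension up to $t=c\log n$.

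It also remains open whether the pairs in Theorem~\ref{thm:main}(b) are needed. If all
distributions differ, one can apply part (a) to each of the at most $(n+1)^K$ transcripts
separately. This allows about $\ee\sqrt n$ adaptive queries. We conjecture that the nearly
linear bound holds in this case as well.

\end{document}
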